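# Nearly Optimal Spectrum Unmixing Sets from Random Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set of real $p\times p$ matrices is *unmixing* if every invertible matrix becomes Hurwitz when multiplied by one of them. Such sets let an adaptive controller operate without knowing the control direction, and let a fixed list of flows attract every nondegenerate zero of a vector field. Finite unmixing sets have been known since the 1980s, but the classical construction has $2^{\Theta(p^2)}$ elements, and the minimal cardinality has remained open. We show that it lies between $2^p$ and $p^2 2^{p+1}$. When condition numbers are limited to $\kappa$, its logarithm is $\Theta(p+p^2/\log 2\kappa)$, uniformly in $p$ and $\kappa$. For orthogonal matrices the minimum is $2^{p^2/4+O(p)}$. The upper bounds treat the search for a bad plant as a learning problem, and convert a generalization bound into a guarantee for every plant. We also show that the Schmelcher–Diakonos conjecture, which asserts that signed permutations are unmixing, fails for all $p\ge 6$.

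## 1 Introduction

A feedback controller must know in which direction to push. For the scalar plant $\dot y=Mu$ with unknown $M\neq0$, one of the laws $u=\pm y$ is stabilizing, and an adaptive controller can alternate between them until it finds the right one [18]. With $p$ inputs and outputs, the two signs must be replaced by a list of gains $K$ such that, for any invertible $M$, some product $MK$ has all its eigenvalues in the open left half-plane.

Byrnes and Willems [5] based multivariable adaptive stabilization on such lists, and Mårtensson [14, 15] proved that finite lists exist in every dimension. The same object arose in computational dynamics, where Schmelcher and Diakonos [21] multiply a vector field by a constant matrix to make an unstable zero attracting. In both settings the list is searched entry by entry, so its length governs the cost of the method.

The difficulty is that one list must handle all invertible matrices, including arbitrarily ill-conditioned ones. The classical proof uses the polar decomposition and a net of the orthogonal group, which costs $2^{\Theta(p^2)}$ gains. The minimal cardinality was left open [15, 12].

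Our approach comes from work of Boffi, Tu, Matni, Slotine and Sindhwani [4] on learning Lyapunov functions and contraction metrics. They first show that any solution of a sampled nonconvex feasibility problem violates a fresh constraint with small probability. They then use a volume argument to obtain a statement with no probability in it. We apply these two steps to an adversary who looks for a plant that defeats every sampled gain.

**Contributions.** Consider the reflection $I-\frac2p\mathbf 1\mathbf 1^{\mathsf T}$. For $p\geq 6$, none of the $2^pp!$ signed permutations makes it Hurwitz (Proposition 6.1). Would another orthogonal family of similar size succeed? If not, how much is gained by giving up orthogonality?

Let $N(p)$ be the least size of an unmixing set, and let $N(p,\kappa)$ be the least size when all condition numbers are at most $\kappa$. We prove

$$
\log_2N(p)=p+O(\log p),\qquad 
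\log N(p,\kappa)=\Theta\Big(p+\frac{p^2}{\log 2\kappa}\Big),\qquad 
\log_2N(p,1)=\frac{p^2}{4}+O(p).
$$

Thus an unknown control direction costs asymptotically one bit per channel, as it would if $M$ were known to be diagonal. Exponential condition numbers are necessary and sufficient for a list of size $2^{O(p)}$. We do not find the exact value of $N(p)$: our two bounds differ by a factor $2p^2$.

## 2 Related Work

**Unmixing sets.** Ilchmann [12] surveys the problem and its role in adaptive control. Unmixing sets of size $2$, $6$ and $32$ are known for $p=1,2,3$, the last due to Zhu [26]. We do not improve these small cases. For general $p$, we know of no earlier upper bound of the form $2^{o(p^2)}$.

**Stabilization by diagonal scaling.** Fisher and Fuller [10] and Ballantine [2] showed that a matrix with nonzero leading principal minors is stabilized by a diagonal matrix with rapidly decreasing entries. The rate of decrease depends on the matrix, so this does not give a finite list. Triangular factorizations of the unknown gain also appear in identifier-based switching control [24]. Our Lemma 4.3 is a uniform version of the Fisher–Fuller theorem, in which the rate depends on the elimination multipliers and not on the pivots. Randomization as a substitute for pivoting is known in numerical linear algebra [19, 25].

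**Stabilizing transformations.** Schmelcher and Diakonos [21] proposed signed permutations as a universal list. The planar case is analyzed in [20], and Crofts and Davidchack [7] state the general assertion as a conjecture.

**Statistical bounds.** Sampled constraints have a sharp theory for convex programs [6], and nonconvex control problems have been treated by VC theory [23, 1] and by margin bounds [4]. The margin bounds of [4] need a bounded Lipschitz class, which we lack. We use the classical double-sampling and $\varepsilon$-net arguments [22, 11] in their place.

**Random matrices.** Our lower bound for general $\kappa$ uses the Jacobian of the real Schur decomposition [9] and logarithmic energy, as in the large deviation principle for Gaussian matrices [3]. Here the estimate must hold for an arbitrary left-invariant density, with the correct dependence on the spread of the singular values.

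## 3 Unmixing Framework

### 3.1 Problem Statement

Throughout, $p\ge2$, $\|\cdot\|$ is the operator norm, and $c,C$ are positive universal constants that may change between lines. The condition number of $K$ is $\|K\|\|K^{-1}\|$. A matrix is *Hurwitz* if all its eigenvalues have negative real part.

A set $\mathcal K\subset GL(p,\mathbb R)$ is *unmixing* if for every $M\in GL(p,\mathbb R)$ there is a $K\in\mathcal K$ with $MK$ Hurwitz. The order of the product is immaterial, since $MK$ and $KM$ are similar.

We build $\mathcal K$ from i.i.d. samples $\xi_1,\dots,\xi_n$, each describing one gain or a batch of gains. To each sample we attach a condition on $M$ which guarantees that one of its gains works. We say that $M$ *evades* $\xi$ when that condition fails. The adversary's problem is

$$
\operatorname{find}\ M\in GL(p,\mathbb R)\quad\text{s.t.}\quad M\text{ evades }\xi_i,\quad i=1,\dots,n. \tag{3.1}
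$$

If (3.1) is infeasible, the sampled gains are unmixing. Define the generalization error of a candidate $M$ by

$$
\mathsf{err}(M):=\mathbb P_\xi\{M\text{ does not evade }\xi\}.
$$

We will show that every solution of (3.1) has small error, while every invertible matrix has large error. We first describe two uses of the conclusion.

#### 3.1.1 High-gain adaptive control

Consider a square minimum-phase linear plant of relative degree one, with invertible high-frequency gain $M$. If $MK$ is Hurwitz, then $u=\gamma Ky$ is stabilizing for all large $\gamma$. The standard universal controller increases $\gamma$ while cycling through an unmixing set [12]. Conversely, for $\dot y=Mu$, a direction $K$ can work only if $MK$ is Hurwitz. Hence $N(p)$ is exactly the number of static feedback directions needed for this class of plants.

#### 3.1.2 Stabilizing transformations

Let $x_\star$ be a zero of a $C^1$ vector field $f$ with invertible Jacobian $M$. It is locally exponentially stable for $\dot x=Kf(x)$ exactly when $KM$ is Hurwitz. Hence $N(p)$ is also the number of constant transformations needed to stabilize every such zero of every field.

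## 4 Generalization Error Results

We begin with a bound that needs neither convexity nor compactness.

**Lemma 4.1.** *Let $k\ge2$. Suppose that whether $\theta\in\mathbb R^k$ evades $\xi$ is determined by the signs of $s$ polynomials in $(\theta,\xi)$, each of degree at most $d$ in $\theta$. Let $\Theta$ be a semialgebraic set on which $\mathsf{err}(\theta)\ge1-q$. Then for all $n\ge k$, $q'>q$ and integers $r\ge2$,*

$$
\mathbb P\{\text{some }\theta\in\Theta\text{ evades }\xi_1,\dots,\xi_n\}\le\frac{q'}{q'-q}\Big(\frac{50\,dsnr}{k}\Big)^k\Big(q'+\frac1r\Big)^n .
$$

When each sample is a single gain, this gives an error rate of $\tilde O(p^2/n)$. We use it in the following form.

**Corollary 4.2.** *Suppose that a random invertible matrix $K$ satisfies $\mathbb P\{MK\text{ is Hurwitz}\}\ge v>0$ for every invertible $M$. Then $\lceil Cp^2v^{-1}\log(2p/v)\rceil$ independent copies of $K$ form an unmixing set with positive probability.*

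It remains to find distributions under which every plant is stabilized often.

### 4.1 Graded gains

Split the coordinates into $b$ consecutive blocks. We consider gains

$$
K=U\Lambda_\varepsilon\Omega V^{\mathsf T},\qquad \Lambda_\varepsilon:=\operatorname{diag}(I,\varepsilon^2I,\dots,\varepsilon^{2(b-1)}I), \tag{4.1}
$$

where $U,V$ are orthogonal and $\Omega$ is block diagonal and orthogonal. We call $(U,V)$ a *$\beta$-good frame* for $M$ if $V^{\mathsf T}MU=LDR$, where $D$ is block diagonal, $L$ and $R$ are block unit lower and upper triangular, and

$$
\|L_{ij}\|\le\beta^{i-j},\qquad \|R_{ji}\|\le\beta^{i-j}\qquad\text{for all } i>j .
$$

No bound is placed on $D$ or its inverse.

**Lemma 4.3.** *Let $\beta\ge1$ and $\varepsilon=1/(10\beta)$. Let $(U,V)$ be a $\beta$-good frame for an invertible $M$, and write $D=PQ$ with $P\succ0$ and $Q$ orthogonal. If $\|Q\Omega+I\|\le1/2$, then $MK$ is Hurwitz for the gain (4.1).*

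The proof exhibits a quadratic Lyapunov function. It makes triangular couplings small by weighting successive blocks, a standard device that [4] uses for the prolongated system.

### 4.2 The volume of good frames

Let $U,V$ be independent Haar orthogonal matrices. If the multipliers may be polynomially large, most frames are good.

**Lemma 4.4.** *Take blocks of size one and $\beta\ge1$. For every invertible $M$, with probability at least $1-p^2/\beta$, the factorization $V^{\mathsf T}MU=LDR$ exists and all entries of $L$ and $R$ have absolute value at most $\beta$.*

To control the condition number sharply, we need $\beta$ to be a constant. The next lemma bounds the cost of this requirement.

**Lemma 4.5.** *There is a universal $\beta\geq 1$ with the following property. Let $1\le b\le p$, and take $b$ blocks of sizes $\lfloor p/b\rfloor$ or $\lceil p/b\rceil$. For every invertible $M$, the frame $(U,V)$ is $\beta$-good with probability at least $e^{-Cp^2/b}$.*

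## 5 Global Unmixing Results

Combining the estimates of Section 4 gives guarantees that hold for all plants at once.

**Theorem 5.1.** *For every $p\ge2$,*

$$
2^p\le N(p)\le p^2\,2^{p+1}.
$$

*More precisely, take blocks of size one and $\varepsilon=1/(64000\,p^5)$. Draw independent Haar orthogonal matrices $U_i,V_i$ for $1\le i\le2p^2$. With probability at least $1-2^{-p^2}$, the set*

$$
\big\{U_i\Lambda_\varepsilon SV_i^{\mathsf T}\;:\;1\le i\le2p^2,\ \ S=\operatorname{diag}(\pm1,\dots,\pm1)\big\}
$$

*is unmixing.*

This set is specified by only $4p^2$ matrices, and its elements have condition number $p^{O(p)}$. The next result shows that poor conditioning cannot be avoided.

**Theorem 5.2.** *For every $p\ge2$ and $\kappa\ge1$,*

$$
c\Big(p+\frac{p^2}{\log2\kappa}\Big)\le\log N(p,\kappa)\le C\Big(p+\frac{p^2}{\log2\kappa}\Big).
$$

A gain of condition number $\kappa$ can create about $\log2\kappa$ separate time scales. Each holds about $p/\log2\kappa$ eigenvalues, and confining $m$ eigenvalues of one scale to a half-plane costs a factor $e^{\Theta(m^2)}$. The lower bound shows that no choice of gains improves on this count.

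For orthogonal gains we also obtain the leading constant.

**Theorem 5.3.** *For every $p\ge2$,*

$$
2^{1+p(p-1)/4}\le N(p,1)\le Cp^4\,2^{p(p+3)/4}.
$$

The fast rate in Corollary 4.2 matters here, since an error rate of order $n^{-1/2}$ would double the exponent. For $p\ge9$, the set in Theorem 5.1 is smaller than every orthogonal unmixing set.

## 6 Unmixing in Practice

Explicit sparse gains are convenient in computations. We examine two such families.

**Signed permutations.** The Schmelcher–Diakonos conjecture [21, 7] asserts that the signed permutation matrices are unmixing. Theorem 5.3 refutes it for large $p$. Its proof shows that they stabilize at most a fraction $2^pp!\,2^{-1-p(p-1)/4}$ of the orthogonal group, which is below $10^{-4}$ at $p=20$. There is also an elementary counterexample.

**Proposition 6.1.** *Let $p\ge6$ and $M=I-\frac2p\mathbf 1\mathbf 1^{\mathsf T}$. No signed permutation $K$ makes $KM$ Hurwitz.*

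**Weighted permutations.** The conjecture becomes true once the nonzero entries are given different magnitudes.

**Proposition 6.2.** *Consider the matrices with one nonzero entry in each row and column, these entries being $\pm1,\pm100^{-1},\dots,\pm100^{-(p-1)}$ in some order. These $2^p(p!)^2$ matrices form an unmixing set.*

## 7 Conclusion

We have determined the minimal size of an unmixing set up to a polynomial factor. Under a bound on condition numbers, we have determined its logarithm up to a constant factor. It remains open whether $N(p)/2^p$ is bounded. The set in Theorem 5.1 is random, and an explicit set of the same size would be useful. Finally, short lists use widely separated time scales, and we have not analyzed their effect on the transient of an adaptive controller.

## A Proofs for Section 4

We use four standard facts.

- **(F1)** For $m\ge k\ge2$, any $m$ real polynomials of degree at most $d$ in $k$ variables realize at most $(50dm/k)^k$ sign patterns in $\{-,0,+\}^m$ [16, Section 6.2].
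- **(F2)** For a $\nu\times h$ standard Gaussian matrix $G$, we have $\mathbb P\{\|G\|>\sqrt\nu+\sqrt h+t\}\le e^{-t^2/2}$. If $\nu\geq h$, also $\mathbb P\{\sigma_{\min}(G)<\sqrt\nu-\sqrt h-t\}\le e^{-t^2/2}$ [8].
- **(F3)** A polynomial $f$ of degree at most $d$ in Gaussian variables satisfies $\mathbb Ef^4\le9^d(\mathbb Ef^2)^2$ [13, Chapter 5].
- **(F4)** If $P\succ0$ and $H+H^{\mathsf T}\prec0$, then $PH$ is Hurwitz, since $y^{\mathsf T}P^{-1}y$ is a strict Lyapunov function for $\dot y=PHy$.

### A.1 Proof of Lemma 4.1 and Corollary 4.2

Let $E$ be the event in the lemma, and extend the sample to $nr$ points. Let $E'$ be the event that some $\theta\in\Theta$ evades the first $n$ points and at most $q'nr$ of the others. Both events are semialgebraic, hence measurable.

Given the first $n$ points and a witness $\theta$ for $E$, the expected number of further points evaded by $\theta$ is at most $qnr$. Markov's inequality gives $\mathbb P(E')\ge(1-q/q')\mathbb P(E)$.

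Now fix the $nr$ points and permute them uniformly at random. By (F1), at most $(50dsnr/k)^k$ subsets arise as the set of points evaded by some $\theta$. A fixed subset of size at most $n+q'nr$ contains the first $n$ points with probability at most $(q'+1/r)^n$. A union bound proves the lemma.

For the corollary, say that $M$ evades $K$ if $MK$ is not Hurwitz. By the Routh–Hurwitz criterion we may take $k=p^2$, $s=p$ and $d=p^2$. With $q=1-v$, $q'=1-v/2$ and $r=\lceil4/v\rceil$, the failure probability is at most

$$
\frac2v\Big(\frac{250\,pn}{v}\Big)^{p^2}e^{-vn/4}.
$$

This is less than one for the stated $n$. ∎

### A.2 Proof of Lemma 4.3

Write $\Lambda=\Lambda_\varepsilon$, $\tilde L=\Lambda^{1/2}L\Lambda^{-1/2}$ and $\tilde R=\Lambda^{-1/2}R\Lambda^{1/2}$. The $l$-th block subdiagonal of $\tilde L$ has norm at most $(\varepsilon\beta)^l=10^{-l}$. Hence $\|\tilde L-I\|\le1/9$, and likewise $\|\tilde R-I\|\le1/9$.

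For $H:=Q\tilde R\Omega\tilde L$ we obtain

$$
\|H+I\|\le\|Q\Omega+I\|+(10/9)^2-1<1,
$$

so $H+H^{\mathsf T}\prec0$.

We have $V^{\mathsf T}MKV=LDR\Lambda\Omega$. The matrix $\Lambda$ commutes with the block diagonal matrices $P$, $Q$ and $\Omega$. Conjugating by $\Lambda^{1/2}L^{-1}$ therefore gives

$$
\Lambda^{1/2}DR\Lambda\Omega L\Lambda^{-1/2}=\Lambda D\,\tilde R\Omega\tilde L=(\Lambda P)H .
$$

Since $\Lambda P\succ0$, (F4) applies. ∎

### A.3 Proof of Lemma 4.4

Let $u_i,v_i$ be the columns of $U,V$, and let $\Delta_j$ be the $j$-th leading principal minor of $V^{\mathsf T}MU$, with $\Delta_0=1$. Condition on $U$ and $v_1,\dots,v_{j-1}$, and define $w$ by

$$
\langle w,v\rangle=\det\big([v_1,\dots,v_{j-1},v]^{\mathsf T}M[u_1,\dots,u_j]\big).
$$

The vector $w$ is orthogonal to $v_1,\dots,v_{j-1}$. It is nonzero if $\Delta_{j-1}\ne0$, because $M[u_1,\dots,u_j]$ has rank $j$. By induction, $\Delta_j=\langle w,v_j\rangle\neq0$ almost surely, so the factorization exists.

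For $i>j$, the usual formula for the multipliers reads $L_{ij}=\langle w,v_i\rangle/\langle w,v_j\rangle$. The conditional law of the pair $(\langle w,v_j\rangle,\langle w,v_i\rangle)$ is invariant under plane rotations. Thus $L_{ij}$ is standard Cauchy, and $\mathbb P\{|L_{ij}|>\beta\}\le1/\beta$. Transposition gives the same bound for $R_{ji}$. Sum over the $p(p-1)$ entries. ∎

### A.4 Proof of Lemma 4.5

Put $m=\lfloor p/b\rfloor$, so that all block sizes lie in $[m,2m]$. Write $U=[U_1,\dots,U_b]$ and $V=[V_1,\dots,V_b]$. Block elimination starts from $M_1=M$ and sets

$$
D_j=V_j^{\mathsf T}M_jU_j,\quad X_j=M_jU_jD_j^{-1},\quad Y_j=M_j^{\mathsf T}V_jD_j^{-\mathsf T},\quad M_{j+1}=M_j-X_jD_jY_j^{\mathsf T}.
$$

If every $D_j$ is invertible, then $L_{ij}=V_i^{\mathsf T}X_j$ and $R_{ji}=Y_j^{\mathsf T}U_i$.

Let $E_j$ and $F_j$ be the orthogonal complements of the first $j-1$ blocks of $U$ and $V$, and let $p_j$ be their dimension. The Schur complement $M_j$ depends only on those blocks. It maps $E_j$ bijectively onto $F_j$ and vanishes on $E_j^\perp$.

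For a universal constant $C_1$, let $\mathcal G_i$ be the event that $D_i$ is invertible, that

$$
\|X_i\|\le C_1\sqrt{p_i/m},\qquad \|V_i^{\mathsf T}X_j\|\le C_1(i-j)\sqrt{m/p_i}\,\|X_j\|\quad\text{for all }j<i, \tag{A.1}
$$

and that the same inequalities hold with $(Y,U)$ in place of $(X,V)$.

On $\bigcap_i\mathcal G_i$, with $l=i-j$, we have $p_j/p_i\le1+2l$. Hence $\|L_{ij}\|,\|R_{ji}\|\le C_1^2\,l\sq\!\!\!\!\!\!\phantom{x}$ is bounded by $C_1^2\,l\,(1+2l)^{1/2}\le\beta^l$ for a universal $\beta$. It suffices to show that, given any earlier blocks with invertible pivots, $\mathcal G_i$ has probability at least $e^{-Cm^2}$.

**A change of measure.** Let $h$ be the size of block $i$. Let $\mathsf U,\mathsf V$ have $h$ independent standard Gaussian columns in $E_i,F_i$ respectively. We may take

$$
U_i=\mathsf U(\mathsf U^{\mathsf T}\mathsf U)^{-1/2},\qquad V_i=\mathsf V(\mathsf V^{\mathsf T}\mathsf V)^{-1/2}.
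$$

Put $\Delta=\det(\mathsf V^{\mathsf T}M_i\mathsf U)$, a nonzero polynomial of degree $2h$. Let $\tilde{\mathbb P}$ have density $\Delta^{2h}/\mathbb E\Delta^{2h}$ with respect to the Gaussian law.

Condition on $\mathsf U$, and let the columns of $Z$ be an orthonormal basis of the range of $M_i\mathsf U$. Write $\mathsf V=ZG+\mathsf V_\perp$ with $Z^{\mathsf T}\mathsf V_\perp=0$. Then $\Delta$ is proportional to $\det G$.

Under $\tilde{\mathbb P}$, the matrix $\mathsf V_\perp$ therefore remains Gaussian and independent of $G$, while $G$ has density proportional to $|\det G|^{2h}e^{-\|G\|_F^2/2}$. From the Wishart density, $G^{\mathsf T}G$ is Wishart with $3h$ degrees of freedom. Consequently $\mathsf V^{\mathsf T}\mathsf V$ is Wishart with $p_i+2h$ degrees of freedom.

**Estimates under the new measure.** There is a universal $C_0$ such that an $h\times h$ Wishart matrix with $\nu\ge3h$ degrees of freedom has spectrum in $[\nu/C_0,C_0\nu]$ with probability at least $0.95$. For large $\nu$ this follows from (F2). The finitely many remaining cases follow from almost sure invertibility.

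Applying (F2) with $t=3(i-j)$ and summing over $j$, we also have, with probability at least $0.98$,

$$
\|\mathsf V_\perp^{\mathsf T}X_j\|\le6(i-j)\sqrt m\,\|X_j\|\quad\text{for all }j<i .
$$

These three events imply (A.1) for a universal $C_1$, because

$$
X_i=ZG^{-\mathsf T}(\mathsf V^{\mathsf T}\mathsf V)^{1/2},\qquad 
V_i^{\mathsf T}X_j=(\mathsf V^{\mathsf T}\mathsf V)^{-1/2}\big(G^{\mathsf T}Z^{\mathsf T}X_j+\mathsf V_\perp^{\mathsf T}X_j\big).
$$

So (A.1) has $\tilde{\mathbb P}$-probability at least $0.88$. Conditioning on $\mathsf V$ gives the same bound for the other half of $\mathcal G_i$. Hence $\tilde{\mathbb P}(\mathcal G_i)\ge1/2$.

**Returning to the original measure.** Cauchy–Schwarz and (F3), applied to $\Delta^h$, give

$$
\frac14\le\mathbb P(\mathcal G_i)\,\frac{\mathbb E\Delta^{4h}}{(\mathbb E\Delta^{2h})^2}\le9^{2h^2}\,\mathbb P(\mathcal G_i).
$$

Multiplying over the $b$ steps yields $e^{-Cm^2b}\ge e^{-Cp^2/b}$. ∎

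## B Proofs for Section 5

We first prove two estimates on the probability of being Hurwitz.

**Lemma B.1.** *Let $\pi_p$ be the probability that a Haar matrix in $O(p)$ is Hurwitz. Then $2^{-p}\le2^{1+p(p-1)/4}\pi_p\le1$.*

*Proof.* After changing sign, $2\pi_p$ is the probability that a Haar matrix $O\in SO(p)$ has all its eigenvalues in the open right half-plane. Put $l=\lfloor p/2\rfloor$. Let $a=-1/2$ for even $p$ and $a=1/2$ for odd $p$. By Weyl's formula [17, Chapter 3], the cosines $x_1,\dots,x_l\in[-1,1]$ of the rotation angles have density proportional to

$$
\prod_{i<j}(x_i-x_j)^2\prod_j(1-x_j)^a(1+x_j)^{-1/2}.
$$

Integrate over $(0,1]^l$ and substitute $x_j=(1+y_j)/2$. This gives

$$
2\pi_p=2^{-l^2-al}\ \mathbb E\prod_j\Big(\frac{2(1+y_j)}{3+y_j}\Big)^{1/2},
$$

where $y$ has the original law of $x$. For either parity, $l^2+al=p(p-1)/4$.

Each factor in the product lies between $(1+y_j)/2$ and $1$. Moreover $\prod_j(1+y_j)/2=2^{-p}\det(I+O)$. Finally,

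$$
\mathbb E\det(I+O)=\sum_{j=0}^p\mathbb E\operatorname{tr}(\wedge^jO)\ge1,
$$

since each term is the dimension of a space of invariants and the first term is $1$. ∎

**Lemma B.2.** *Let $A$ be a random $p\times p$ matrix with a density $f$ satisfying $f(OA)=f(A)$ for all orthogonal $O$. Suppose that $f(A)=0$ unless all singular values of $A$ lie in $[1,2\kappa]$. Then*

$$
\mathbb P\{A\text{ is Hurwitz}\}\le\exp\Big(Cp-\frac{cp^2}{\log2\kappa}\Big).
$$

*Proof.* **Step 1: Schur coordinates.** Use $\lfloor p/2\rfloor$ blocks of size two, followed by one of size one if $p$ is odd. Write $A=OTO^{\mathsf T}$, with $O$ orthogonal and $T$ block upper triangular, and let $B=(B_a)$ be the diagonal blocks of $T$. For a matrix with simple spectrum, the number $\mathfrak n$ of invariant flags of this type is positive and finite. It depends only on the number of real eigenvalues.

Up to a constant, the Jacobian of this decomposition is

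$$
J(B)=\prod|\lambda_i-\lambda_j|,
$$

where the product is over unordered pairs of eigenvalues from different blocks (cf. [9]). Indeed, for skew-symmetric $X$ with zero diagonal blocks, consider the map taking $X$ to the strictly lower block part of $XT-TX$. It is triangular when blocks are ordered by distance from the diagonal. Its diagonal entries are the operators $X_{ab}\mapsto X_{ab}B_b-B_aX_{ab}$.

By the area formula, every nonnegative measurable function $F$ of the spectrum satisfies

$$
\mathbb EF(A)=\int F(B)\,\frac{J(B)}{\mathfrak n(B)}\,w(B)\,dB,
$$

where $w$ is a constant multiple of the integral of $f(OTO^{\mathsf T})$ over $O$ and the off-diagonal blocks.

Let $\Gamma$ be the product of one copy of $SO(2)$ for each block of size two, and $\{\pm1\}$ for a block of size one. It acts on $B$ by left multiplication. Left invariance of $f$ shows that this action preserves $w(B)\,dB$. It therefore suffices to bound the fraction of the weight $J/\mathfrak n$ carried by Hurwitz points on each $\Gamma$-orbit with $w>0$. On such an orbit all eigenvalue moduli lie in $[1,2\kappa]$.

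**Step 2: Fixing the moduli.** We may assume that every block of size two has positive determinant, since otherwise the orbit contains no Hurwitz point. Under Haar measure on $\Gamma$, the variables $x_a=\operatorname{tr}B_a/(2\sqrt{\det B_a})$ are independent. By the polar decomposition, $x_a$ has the arcsine law on $[-\omega_a,\omega_a]$ for some $\omega_a\ge1$.

Condition on which blocks have $|x_a|<1$, and on $|x_a|$ for the others. This fixes $\mathfrak n$ and all eigenvalue moduli. Call the conditional law $\mu$. Blocks with real eigenvalues now carry independent uniform signs. Each other block has an independent angle $\alpha\in(0,\pi)$ with density

$$
\frac{\sin\alpha}{2\arcsin(1/\omega_a)\sqrt{\omega_a^2-\cos^2\alpha}}\ \ge\ \frac{\sin\alpha}{\pi}.
$$

Let $\mu_0$ be the same law with these angles made uniform. The mean of $\log\sin\alpha$ on $(0,\pi)$ is $-\log2$, so Jensen's inequality gives

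$$
\log\mathbb E_\mu J\ge\mathbb E_{\mu_0}\log J-\tfrac p2\log2 .
$$

It remains to prove that every Hurwitz configuration $\lambda$ with the fixed data and $J(\lambda)>0$ satisfies

$$
\mathbb E_{\mu_0}\log J-\log J(\lambda)\ge\frac{cp^2}{\log2\kappa}-Cp. \tag{B.1}
$$

**Step 3: Pairwise contributions.** Write $\lambda_i=-r_ie^{\mathrm i\alpha_i}$ with $|\alpha_i|<\pi/2$. Define

$$
\rho_{ij}=\min\Big(\frac{r_i}{r_j},\frac{r_j}{r_i}\Big),\qquad z_{ij}=\rho_{ij}^2e^{2\mathrm i(\alpha_i-\alpha_j)},
$$

$$
e_{ij}=-\tfrac12\log|1-z_{ij}|,\qquad o_{ij}=\tfrac12\log\frac{|\lambda_i+\bar\lambda_j|}{|\lambda_i-\lambda_j|}.
$$

Consider a pair from different blocks. By Jensen's formula, after averaging over conjugates, it contributes $\log\max(r_i,r_j)$ to $\mathbb E_{\mu_0}\log J$ if at least one eigenvalue is nonreal. If both are real, it contributes $\frac12\log|r_i^2-r_j^2|$.

On the other hand,

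$$
\log|\lambda_i-\lambda_j|=\tfrac12\log|\lambda_i^2-\lambda_j^2|-\tfrac12\log\frac{|\lambda_i+\lambda_j|}{|\lambda_i-\lambda_j|}.
$$

Each block's spectrum is closed under conjugation, so in the sum over pairs we may replace $|\lambda_i+\lambda_j|$ by $|\lambda_i+\bar\lambda_j|$. The left side of (B.1) thus equals $\frac12\sum g_{ij}$, summed over ordered pairs from different blocks. Here $g_{ij}=o_{ij}$ if both eigenvalues are real, and $g_{ij}=o_{ij}+e_{ij}$ otherwise.

For a real pair, $o_{ij}=\log(1+\rho_{ij})+e_{ij}$. For any pair, the identity

$$
|\lambda_i+\bar\lambda_j|^2-|\lambda_i-\lambda_j|^2=4\operatorname{Re}\lambda_i\operatorname{Re}\lambda_j
$$

and the bound $-\log(1-x)\ge x$ give $o_{ij}\ge\frac14\rho_{ij}\cos\alpha_i\cos\alpha_j$. In both cases,

$$
g_{ij}\ge\tfrac14\rho_{ij}^2\cos\alpha_i\cos\alpha_j+e_{ij}.
$$

For $|z|\le1$ and $0\le t<1$, we have $\partial_t(-\log|1-tz|)=\operatorname{Re}\frac z{1-tz}\ge-|z|$. Taking $t=19/20$, we conclude that

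$$
g_{ij}\ge\hat g_{ij}:=\tfrac14\rho_{ij}^2\cos\alpha_i\cos\alpha_j-\tfrac12\log|1-tz_{ij}|-\tfrac1{40}\rho_{ij}^2 .
$$

The numbers $\hat g_{ij}$ are universally bounded. Including the at most $2p$ ordered pairs within blocks therefore changes their sum by $O(p)$.

**Step 4: Summation.** For each $k\geq 1$, the matrix with entries $\rho_{ij}^{2k}=e^{-2k|\log r_i-\log r_j|}$ is positive semidefinite. Define the seminorm $|y|_\rho^2=\sum_{i,j}\rho_{ij}^2y_iy_j$, and put $u_i=\cos\alpha_i$ and $v_i=\cos2\alpha_i$. In the expansion

$$
-\tfrac12\log|1-tz_{ij}|=\sum_{k\ge1}\frac{t^k}{2k}\,\rho_{ij}^{2k}\cos2k(\alpha_i-\alpha_j),
$$

every term has a nonnegative sum over $i,j$. The first term sums to at least $\frac t2|v|_\rho^2$. Hence

$$
\sum_{i,j}\hat g_{ij}\ge\tfrac14\big(|u|_\rho^2+|v|_\rho^2\big)-\tfrac1{40}|\mathbf 1|_\rho^2 .
$$

Since $0\le u_i\le1$, we have $2u_i-v_i=1+2u_i(1-u_i)\ge1$. The kernel has nonnegative entries, so

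$$
|\mathbf 1|_\rho^2\le|2u-v|_\rho^2\le5\big(|u|_\rho^2+|v|_\rho^2\big).
$$

It follows that $\sum_{i,j}\hat g_{ij}\ge|\mathbf 1|_\rho^2/40$.

Finally, split $[1,2\kappa]$ into at most $2\log_2(2\kappa)$ dyadic intervals. Within each interval $\rho_{ij}^2\ge1/4$. Cauchy–Schwarz gives $|\mathbf 1|_\rho^2\ge p^2/(8\log_22\kappa)$, which proves (B.1). ∎

### B.1 Proof of Theorem 5.1

**Upper bound.** Put $r=3200p^3$ and $\beta=2rp^2$, so that $\varepsilon=1/(10\beta)$. Say that $M$ evades $(U,V)$ if the conclusion of Lemma 4.4 fails.

Each multiplier is a ratio of two minors of $V^{\mathsf T}MU$. Evasion is therefore determined by the signs of the $p$ leading minors $\Delta_j$ and of $p(p-1)$ polynomials of the form $\beta^2\Delta_j^2-(\text{minor})^2$. We may take $k=s=p^2$ and $d=2p$ in Lemma 4.1.

By Lemma 4.4, every invertible $M$ evades a sample with probability at most $q=1/(2r)$. With $q'=1/r$ and $n=2p^2$, problem (3.1) is feasible with probability at most

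$$
2\,(200p^3r)^{p^2}(2/r)^{2p^2}=2\cdot4^{-p^2}\le2^{-p^2}.
$$

If it is infeasible, each invertible $M$ has a $\beta$-good frame in the sample. The corresponding $Q$ is a diagonal sign matrix, and Lemma 4.3 applies with $\Omega=S=-Q$.

**Lower bound.** Let $\mathcal K$ be a finite unmixing set. Choose an invertible $W$ such that all leading principal minors $\Delta_j(WK)$, for $K\in\mathcal K$, are nonzero. This is possible because each is a nonzero polynomial in $W$.

For $S=\operatorname{diag}(s_1,\dots,s_p)$ with $s_j=\pm1$, set

$$
M_S=\operatorname{diag}(1,\eta,\dots,\eta^{p-1})\,SW .
$$

Take $\eta>0$ small enough for all of the finitely many pairs $(S,K)$. Then the sum of the $j\times j$ principal minors of $M_SK$ has the sign of its leading term, namely the sign of $s_1\cdots s_j\Delta_j(WK)$.

For a Hurwitz matrix this sum has sign $(-1)^j$. These $p$ conditions determine $S$ from $K$. Each gain thus stabilizes at most one of the $2^p$ matrices $M_S$. ∎

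### B.2 Proof of Theorem 5.2

**Upper bound.** Take $\beta$ from Lemma 4.5, $\varepsilon=1/(10\beta)$, and

$$
b=\min\Big\{p,\ 1+\Big\lfloor\frac{\log\kappa}{2\log(10\beta)}\Big\rfloor\Big\}.
$$

Then $b\ge c\min\{p,\log2\kappa\}$, and every gain (4.1) has condition number at most $\kappa$. Draw $U$, $V$ and the blocks of $\Omega$ independently from Haar measure.

A volume comparison in $\mathbb R^{h\times h}$ covers $O(h)$ by $5^{h^2}$ operator-norm balls of radius $1/2$ centered in $O(h)$. By invariance, each such ball has Haar measure at least $5^{-h^2}$. Given a good frame, the condition $\|Q\Omega+I\|\le1/2$ therefore holds with probability at least $e^{-Cp^2/b}$.

Lemmas 4.3 and 4.5 show that Corollary 4.2 applies with $v=e^{-Cp^2/b}$. Hence

$$
\log N(p,\kappa)\le\frac{Cp^2}{b}\le C\Big(p+\frac{p^2}{\log2\kappa}\Big).
$$

**Lower bound.** Rescale each gain by a positive number so that its singular values lie in $[1,\kappa]$. Draw $M$ from normalized Lebesgue measure on the matrices with singular values in $[1,2]$. Lemma B.2 applies to each product $MK$, so a union bound gives

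$$
\log N(p,\kappa)\ge\frac{cp^2}{\log2\kappa}-Cp .
$$

Theorem 5.1 also gives $\log N(p,\kappa)\ge p\log2$. A suitable convex combination of these two inequalities proves the claim. ∎

### B.3 Proof of Theorem 5.3

A gain of condition number one is a positive multiple of an orthogonal matrix. It stabilizes a Haar orthogonal $M$ with probability $\pi_p$, so $N(p,1)\ge1/\pi_p$.

Conversely, write an arbitrary invertible matrix as $M=PQ$, with $P\succ0$ and $Q$ orthogonal, and let $K$ be Haar. With probability $\pi_p$, the matrix $QK$ is Hurwitz. Being normal, it then has negative definite symmetric part, and (F4) shows that $MK$ is Hurwitz. Corollary 4.2 applies with $v=\pi_p$. Both bounds now follow from Lemma B.1. ∎

## C Proofs for Section 6

### C.1 Proof of Proposition 6.1

Suppose that such a gain exists. After replacing $K$ by $-K$, the orthogonal matrix $KM$ has all its eigenvalues in the open right half-plane. Hence $x^{\mathsf T}KMx>0$ for every $x\ne0$.

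Since $M$ is the identity on the hyperplane $\mathbf 1^\perp$, the matrix $K+K^{\mathsf T}$ has at most one nonpositive eigenvalue. Equivalently, $K$ has at most one eigenvalue with nonpositive real part. Also $\det(KM)=1$ and $\det M=-1$, so $-1$ is an eigenvalue of $K$.

This eigenvalue belongs to a signed cycle of some length $l$, whose eigenvalues are $l$ equally spaced points of the unit circle. If $l\ge4$, the two neighbors of $-1$ also have nonpositive real part. Therefore $l\le3$, and there is a unit vector $w$, supported on at most three coordinates, with $Kw=K^{\mathsf T}w=-w$. But then

$$
w^{\mathsf T}KMw=-1+\frac2p(\mathbf 1^{\mathsf T}w)^2\le-1+\frac6p\le0,
$$

a contradiction. ∎

### C.2 Proof of Proposition 6.2

Apply Gaussian elimination with complete pivoting to $M$, choosing at each step an entry of largest absolute value in the remaining matrix. This gives permutation matrices $U,V$ with $V^{\mathsf T}MU=LDR$, where all entries of $L$ and $R$ have absolute value at most one.

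The frame is thus $1$-good. Lemma 4.3 applies with $\varepsilon=1/10$ and $\Omega=-\operatorname{sign}(D)$, and the resulting gain $U\Lambda_{1/10}\Omega V^{\mathsf T}$ belongs to the stated family. ∎
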